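# Worst-Case Safety Prediction for Interval Plants with Input Delay: A Quasi-Polynomial Algorithm and a Matching Conditional Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** The data-driven safe regulator of Zhao, Wang and Lan needs the smallest value that the barrier function can take, over a box of unknown parameters, when the delayed input first reaches the plant. We determine the cost of this prediction for strict-feedback plants in observer form, with a scalar disturbance and independent interval coefficients. Suppose that all eigenvalues lie in the closed left half of the unit disc, and that the free and disturbance responses are bounded by one. Then the worst-case output can be computed to accuracy $\epsilon$ in time $N^{O(\log N)}$, up to a polynomial in the input length, where $N$ is proportional to (order)$\times$(1+delay)$/\epsilon$. Under the exponential time hypothesis, this exponent is optimal up to a constant factor. The lower bound holds even when the delay $D$ and the initial state are known, there is no disturbance, every plant in the box is Hurwitz, the order is polylogarithmic in $D$, and safety holds or fails with margin $1/D$.

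## I. Introduction

### A. Safe output regulation with input delay

Zhao, Wang and Lan [1] regulate an uncertain strict-feedback plant with input delay under a one-sided output constraint. They identify the plant in finite time and guard against every parameter in a known set until then. The design starts from a number $\underline h$, the worst value of the barrier function at the end of the dead time. Its sign enters [1, Assumption 8] and selects the recovery term of the controller.

The simulations in [1] perform worst-case searches on a grid, and these searches are reported as the main computational load. The size of a grid is exponential in the number of uncertain coefficients. We ask how far the cost of finding $\underline h$ can be reduced.

### B. Time responses of interval plants

Stability and frequency-response bounds of an interval plant are determined by a fixed number of vertices and segments [2], [3]. These test sets do not determine its step response [4]. Reachability methods give enclosures of the time response [5], which may be conservative.

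### C. Complexity of worst-case prediction

Exact ranges of the cube and of the exponential of a general interval matrix are NP-hard to compute [6], [7]. Those constructions do not apply to a single interval polynomial. For a known system, deciding nonnegativity of the output over all times is NP-hard [8], and detecting a zero on a bounded interval is decidable under Schanuel's conjecture [9]. We know of no earlier subexponential algorithm with prescribed accuracy for the time response of interval plants, and of no lower bound excluding time polynomial in the order, the horizon and $1/\epsilon$.

Several tools used below are borrowed. Encoding arithmetic in sums of cosines goes back to Plaisted [10]. List trimming is due to Ibarra and Kim [11]. Low-rank approximation of exponential kernels appears in [12], and Lemma 5 is close to the Newton-polygon approximations of Imbach and Moroz [13]. The exponential time hypothesis [14] has been used before to explain quasi-polynomial running times, for example in [15].

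### D. Main contributions

1. Under the exponential time hypothesis, deciding whether safety survives the dead time requires time $D^{\Omega(\log D)}$ (Theorem 1). Compared with [6], [7], only one polynomial is uncertain, the whole family is stable, and the margin is $1/D$. The same bound holds for a known first-order plant driven by an uncertain harmonic exosystem of the form used in [1, Sec. IV].

2. For plants in observer form with a scalar disturbance, and with given spectral and amplitude bounds, we give an algorithm that attains this running time up to the constant in the exponent (Theorem 2). It allows uncertainty in the plant, the exosystem, the initial state and the delay.

### E. Organization

Sec. II states the prediction problem. Sec. III gives the lower bound and Sec. IV the algorithm. Sec. V discusses their scope. The lemmas are proved in the Appendix.

### F. Notation

- $\mathrm i$ is the imaginary unit, and $\hat f$ is the Laplace transform of $f$.
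- $\langle\xi\rangle$ is the distance from $\xi$ to the nearest integer.
- $x\asymp y$ means that $x/y$ lies between two positive constants.
- A *box* of polynomials is obtained by letting each coefficient range over its own closed interval, which may be a single point.

## II. Problem Formulation

### A. Considered plant

We study the strict-feedback plant

$$\dot X(t)=AX(t)+BU(t-D)+Gd(t),\qquad Y=x_1,\tag{1}$$

$$A=\begin{pmatrix}-a_{n-1}&1&&\\ \vdots&&\ddots&\\ -a_1&&&1\\ -a_0&&&0\end{pmatrix},\qquad B=\begin{pmatrix}0\\ \vdots\\0\\b\end{pmatrix},$$

with $D\in[\underline D,\overline D]$ and $U(t)=0$ for $t<0$. The scalar disturbance is $d=P_dV_d$, where $\dot V_d=S_dV_d$ has order $n_d$. Put $\tilde n=n+n_d$ and

$$a(s)=\det(sI-A),\quad \beta(s)=\det(sI-S_d),\quad p(s)=\sum_ix_i(0)s^{n-i},\quad g(s)=\sum_iG_is^{n-i}.$$

Write $\hat d=q/\beta$. If the exosystem is in observer form, the coefficients of $q$ are the entries of $V_d(0)$. If $S_d$ has the companion form of [1, Sec. IV] and $V_d(0)=(0,\dots,0,1)^\top$, they are the entries of $P_d$.

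The output under zero input satisfies

$$\hat Y_\theta=\frac pa+\frac{gq}{a\beta},\qquad\theta=(a,\beta,p,g,q).\tag{2}$$

Each of the five polynomials ranges over a box with rational endpoints, and $\Theta$ is the product of these boxes.

**Assumption 1.** Rational numbers $\alpha\ge0$, $R>0$ and $M>0$ are given such that, for every $\theta\in\Theta$:

1. the zeros of $a\beta$ satisfy $\operatorname{Re}s\le\alpha$ and $|s|\le R$;
2. the inverse transform of each term of (2) is bounded in modulus by $Me^{\alpha t}$ for $t\ge0$.

Such numbers always exist. For example, $\alpha=R$ may be a norm bound for the matrix of the combined plant and exosystem, and $M$ a bound for its initial state.

### B. Prediction objective

Let $r$ be the known reference and $e_\theta=Y_\theta-r$. The safety constraint is $e\ge0$. On $[0,D]$ the output equals $Y_\theta$ under every controller, so the relevant object is the envelope

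$$\underline Y(t)=\min_{\theta\in\Theta}Y_\theta(t).$$

For a barrier $h(e,t)$ increasing in $e$, the number used in [1] is

$$\underline h=\min_{D\in[\underline D,\overline D]}h\big(\underline Y(D)-r(D),D\big).$$

A decreasing barrier is handled by changing signs.

**Definition 1.** Given a rational $\epsilon\in(0,M]$, the *prediction problem* is to output a piecewise constant function within $\epsilon$ of $\underline Y$ on $[0,\overline D]$. Its binary input length is $\ell$, and its *scale* is

$$N=2\tilde n\,(1+R\overline D)\,e^{\alpha\overline D}M/\epsilon.\tag{3}$$

The exponential time hypothesis (ETH) states that, for some $c>0$, no algorithm decides 3-SAT with $\nu$ variables in time $O(2^{c\nu})$. By the sparsification lemma [14], an equivalent statement is obtained when $\nu$ counts variables and clauses together.

## III. Lower Bound for Stable Plants

We reduce from *vector subset sum of size $k$*. An instance consists of $v_1,\dots,v_m,v_*\in\{0,\dots,2^k-1\}^k$ with $m\le k^2$. It is solvable if $\sum_i\chi_iv_i=v_*$ for some $\chi\in\{0,1\}^m$.

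The standard reduction [16, Sec. 34.5.5] turns a formula with $\nu$ variables and clauses into a subset-sum instance of $2\nu$ numbers with $\nu$ decimal digits, in which no sum produces a carry. Cutting the digits into $k$ groups of $\lfloor k/4\rfloor$ gives a vector instance with $k=O(\sqrt\nu)$. Hence the problem is NP-hard, and under ETH it cannot be solved in time $O(2^{ck^2})$ for some $c>0$.

Throughout this section $k$ is large. The absolute integer constants $C_1,C_2,C_3$ are chosen in that order, and $O(\cdot)$ may depend on those already chosen.

### A. First step: a chain of congruences

We store each partial sum in a block of $k$ coefficients of one polynomial, with about $k$ bits per coefficient. Evaluating the polynomial at a point where two adjacent blocks dominate checks one addition. Thus about $k^2$ bits pass from block to block, although each evaluation needs only $O(k)$ bits of precision.

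Put

$$K=C_1k,\qquad\Delta=2^{-11K/2},\qquad E(z)=\exp\frac{K\ln^2z}{4\ln16}.$$

**Lemma 1.** For a suitable $C_1$, one can compute from the instance, in polynomial time, a rational box $\mathcal F$ of polynomials $F=\sum F_jz^j$ of degree $O(k^3)$, and $L=O(k^3)$ rational triples $(z_l,\zeta_l,\kappa_l)$, with the following properties.

1. $|F_j|\le2^{O(k)}16^{-j^2/K}$. In particular, $|F(z)|\le2^{O(k)}E(z)$ for $z>0$.
2. The numbers $\ln z_l$ lie in $[0,O(k^2)]$ and are at least $1/(512k)$ apart. Also $1\le\zeta_lE(z_l)\le2^{O(k)}$ and $\Delta\le\kappa_l\le1$.
3. The minimum over $\mathcal F$ of
$$\Phi(F)=\sum_l\kappa_l\big(1-\cos2\pi\zeta_lF(z_l)\big)$$
is at most $\Delta$ if the instance is solvable, and at least $8\Delta$ otherwise.

*Proof.* See Appendix A. ∎

### B. Second step: the nominal spectrum

Each cosine in $\Phi$ will be the phase that one mode accumulates during the dead time. We therefore need a spectrum with prescribed frequencies and prescribed sensitivities.

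Let $W=4k^8$, and let $n$ be a multiple of 8 within distance 8 of $KW^2/\ln16$. Put

$$\omega_l=z_l^{1/W},\qquad\eta=2^{-C_2k},\qquad\Psi_F(\omega)=\eta\,(2\omega)^{n/2}F(\omega^W).$$

The polynomial $\Psi_F$ has degree less than $n$, and all its exponents are multiples of 4.

**Lemma 2.** For $C_2$ large, there is a monic even polynomial $\phi$ of degree $n$ with real zeros $\nu_1,\dots,\nu_n$ such that, for all $F\in\mathcal F$:

1. the zeros lie in $[-n,n]$, are at least $2^{-O(k)}$ apart, and include every $\pm\omega_l$;
2. $|\phi'(\nu_j)|\ge2^{-O(k)}$, and $\xi_j:=\Psi_F(\nu_j)/\phi'(\nu_j)$ satisfies $|\xi_j|\le2^{O(k)}$;
3. if $\nu_j=\omega_l$, then $|\cos\xi_j-\cos2\pi\zeta_lF(z_l)|\le\Delta/(4L)$.

The zeros can be computed in time polynomial in $k$ and the number of bits required.

*Proof.* See Appendix B. ∎

### C. Third step: the uncertain system

Let $D=2^{C_3k}$, $a^\circ(s)=\phi(\mathrm is)$ and $\varkappa\in\{0,1\}$. Define

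$$a_F(s)=a^\circ(s)+\frac1D\Big(\varkappa\,\frac{da^\circ}{ds}(s)-\Psi_F(s)\Big).\tag{4}$$

As $F$ ranges over $\mathcal F$, the polynomial $a_F$ ranges over a box of monic polynomials. Set

$$\rho_j=\begin{cases}-\tfrac12\kappa_l\exp(\varkappa-\mathrm i\nu_jD),&\nu_j=\pm\omega_l,\\ \Delta/(4n),&\text{otherwise},\end{cases}$$

and define real polynomials $p^\circ,q^\circ$ by

$$\frac{p^\circ}{a^\circ}=\sum_j\frac{\rho_j}{s-\mathrm i\nu_j},\qquad\frac{q^\circ}{a^\circ}=\sum_j\frac{(1+\mathrm i\nu_j)\rho_j}{s-\mathrm i\nu_j}.\tag{5}$$

Finally, round the coefficients of $a^\circ,p^\circ,q^\circ$ to rationals, with error at most $2^{-n^2}$, keeping $a^\circ$ monic and even. We use two systems of the form (2):

- **(P)** uncertain plant: $\varkappa=1$ and $\hat Y=p^\circ/a_F$;
- **(E)** uncertain exosystem: $\varkappa=0$ and $\hat Y=q^\circ/\big((s+1)a_F\big)$.

**Lemma 3.** For $C_3$ large and every $F\in\mathcal F$, the zeros of $a_F$ are simple, have modulus at most $n+1$, and are all poles of $\hat Y$. They lie in the open left half-plane in case (P) and on the imaginary axis in case (E). In both cases $|Y|+|\dot Y|\le n^2$ on $[0,\infty)$, and

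$$\Big|Y(D)-\Phi(F)+\sum_l\kappa_l\Big|\le\Delta.\tag{6}$$

*Proof.* See Appendix C. ∎

### D. Result of the reduction

**Theorem 1.** Consider systems (1) with a known delay $D$, an affine reference, order $O(\log^{17}D)$, and Assumption 1 satisfied with $\alpha=0$ and $R=M=1$. Restrict further to either of the following classes.

- **(P)** There is no disturbance and $X(0)$ is known. Every admissible $A$ is Hurwitz, with simple eigenvalues that all appear in the output.
- **(E)** The plant is known, stable, of first order and initially at rest. Only $\beta$ is uncertain, and every admissible $\beta$ has simple imaginary zeros.

Suppose it is promised that one of two alternatives holds:

- *safe:* $e_\theta(t)\ge1/D$ for all $\theta\in\Theta$ and $t\in[0,D]$;
- *unsafe:* $e_\theta(D)\le-1/D$ for some $\theta\in\Theta$.

Then:

1. deciding which alternative holds is NP-hard when $D$ is written in binary;
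2. under ETH there is $c_0>0$ such that no algorithm decides it in time $\ell^{O(1)}D^{c_0\log D}$.

*Proof.* Take the system of Sec. III-C with the reference

$$r(t)=4\Delta-\sum_l\kappa_l+n^2(t-D).$$

By Lemma 3, the error is nonincreasing, and $e(D)$ is within $\Delta$ of $\Phi(F)-4\Delta$. If the subset-sum instance is solvable, Lemma 1 gives $e(D)\le-2\Delta$ for some $F$. Otherwise $e\ge3\Delta$ on $[0,D]$ for every $F$.

Slow time down by the factor $n+1$, and divide $Y$ and $r$ by $n^2$. This multiplies each coefficient by a fixed rational, so boxes remain boxes. Assumption 1 now holds with $\alpha=0$ and $R=M=1$. The new delay is $D'=(n+1)2^{C_3k}$, and the margin $2\Delta/n^2$ exceeds $1/D'$ when $C_3$ is large. The order is $O(k^{17})$.

All data have polynomially many bits and are computed in time polynomial in $k$. This proves 1). Since $(D')^{c_0\log D'}=2^{O(c_0k^2)}$, an algorithm as in 2) with small $c_0$ would contradict ETH. ∎

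**Remark 1.** For $h(e,t)=e$, the two alternatives give $\underline h\ge1/D$ and $\underline h\le-1/D$. In the first, the initial safety condition [1, Definition 1] holds for every plant. In the second, some plant violates the constraint under every controller. The bound therefore applies to every design method that reports correctly whether the dead time is safe.

## IV. A Matching Prediction Algorithm

Rescale time and amplitude so that $\overline D=M=1$. This preserves $N$ and the box structure, and gives $\tilde n,R,e^\alpha,1/\epsilon\le N$.

Let $f$ be one of the five polynomials that is not known exactly. Let $w_j$ be the length of the interval for its coefficient of $s^j$, and put

$$\mu_f(x)=\max_jw_jx^j,\qquad x>0.$$

Maxima over $f$ below run over these uncertain polynomials.

### A. Reduction to finitely many frequencies

**Lemma 4.** In time $(\ell N)^{O(1)}$ one can compute $L=N^{O(1)}$ points $s_1,\dots,s_L\in\mathbb Q[\mathrm i]$ in the upper half-plane, with increasing moduli, such that the following hold.

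1. $|\log(s_i/s_l)|\le5\,\big|\ln|s_i/s_l|\big|$ for all $i,l$.
2. For each rational $t\in[0,1]$ with $O(\log N)$ bits, one can compute in the same time weights $\gamma_l\in\mathbb Q[\mathrm i]$ with $\sum|\gamma_l|\le N^{O(1)}$ and
$$\Big|Y_\theta(t)-\sum_l\operatorname{Re}\big(\gamma_l\hat Y_\theta(s_l)\big)\Big|\le\frac\epsilon4\quad\text{for all }\theta\in\Theta.\tag{7}$$
Moreover, $|\dot Y_\theta|\le N^{O(1)}$ on $[0,1]$.
3. If $\theta,\tilde\theta\in\Theta$ have components $f,\tilde f$, then
$$|\hat Y_\theta(s_l)-\hat Y_{\tilde\theta}(s_l)|\le N^{O(1)}\max_f\frac{|f(s_l)-\tilde f(s_l)|}{\mu_f(|s_l|)}.\tag{8}$$

*Proof.* See Appendix D. ∎

### B. Cuts of low rank

High powers of $s$ matter little at low frequencies, and low powers matter little at high frequencies. We cut the list of coefficients so that the remaining interaction has low rank.

Fix $\tau\in(0,1/2]$ and an uncertain polynomial $f$. Let $j_l^-$ and $j_l^+$ be the least and the greatest $j$ with $w_j|s_l|^j\ge\tau\mu_f(|s_l|)$. The cut is their midpoint,

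$$J_l=(j_l^-+j_l^+)/2.$$

**Lemma 5.** The sequence $J_l$ is nondecreasing. Consider the matrix with entries $w_js_i^j/\mu_f(|s_i|)$. For each $l$, its blocks

$$\{i\le l,\ j>J_l\}\qquad\text{and}\qquad\{i\ge l,\ j\le J_l\}$$

are entrywise within $\tau$ of matrices of rank $O(\log(1/\tau))$.

*Proof.* See Appendix E. ∎

Let $u=(u_f)$ be a difference of two parameter vectors. Write $u_f^{\le l}$ for the terms of $u_f$ with $j\le J_l$, using the cut of $f$, and $u_f^{>l}$ for the remaining terms. Define the seminorm

$$\|u\|_l=\max_f\max\left\{\max_{i\ge l}\frac{|u_f^{\le l}(s_i)|}{\mu_f(|s_i|)},\ \max_{i\le l}\frac{|u_f^{>l}(s_i)|}{\mu_f(|s_i|)}\right\},\tag{9}$$

with $\|u\|_0=0$. In particular, $|u_f(s_l)|\le2\|u\|_l\,\mu_f(|s_l|)$.

### C. Result of the algorithm

**Theorem 2.** For the plant (1) under Assumption 1, the prediction problem can be solved deterministically in time $\ell^{O(1)}N^{O(\log N)}$. Under ETH there is $c_1>0$ such that it cannot be solved in time $\ell^{O(1)}N^{c_1\log N}$.

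*Proof.* Choose $1/\tau$ to be an integer between $N^c$ and $4N^c$, where the absolute constant $c$ is fixed in step 4. Fix a time $t$ as in Lemma 4.

*1) Packing bound.* Equip $\Theta$ with the pseudometric

$$\delta_l(\theta,\tilde\theta)=\max\{\|\theta-\tilde\theta\|_{l-1},\|\theta-\tilde\theta\|_l\}.$$

Normalize every uncertain coefficient to $[0,1]$. Then $\delta_l$ is the sup-norm distance between images under at most 20 of the blocks in Lemma 5. Their entries have modulus at most one, and each row has at most $\tilde n$ entries.

Each image is therefore within $\tilde n\tau$ of a point of norm at most $2\tilde n$ in a fixed real subspace of dimension $O(\log(1/\tau))$. By comparing volumes, a subset of $\Theta$ whose points are more than $3\tilde n\tau$ apart has at most

$$(1+4/\tau)^{O(\log(1/\tau))}=N^{O(\log N)}\tag{10}$$

elements.

*2) Nets.* Start with a list containing the lower corner of $\Theta$, and process the at most $3\tilde n$ uncertain coefficients in turn. Replace each list element by copies in which the current normalized coefficient takes the values $0,\tau,\dots,1$. Then keep a maximal sublist whose points are more than $3\tilde n\tau$ apart in $\delta_l$.

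Each round adds at most $4\tilde n\tau$ to the covering error, and (10) bounds every retained list. We obtain a set $\mathcal N_l\subset\Theta$ within distance $\varrho=12\tilde n^2\tau$ of every point of $\Theta$.

*3) Shortest path.* Join $\theta^l\in\mathcal N_l$ to $\theta^{l+1}\in\mathcal N_{l+1}$ when $\|\theta^l-\theta^{l+1}\|_l\le2\varrho$. Give $\theta^l$ the cost $\operatorname{Re}(\gamma_l\hat Y_{\theta^l}(s_l))$. Find a cheapest path through the layers $1,\dots,L$ by dynamic programming.

*4) Accuracy.* Let $S(\theta)$ denote the sum in (7). For any $\theta\in\Theta$, its nearest points in the nets form a path. By (8), the cost of this path is within $N^{O(1)}\varrho$ of $S(\theta)$.

Conversely, take any path $\theta^1,\dots,\theta^L$. Form $\theta$ by taking, in each polynomial, the coefficients with $J_{l-1}<j\le J_l$ from $\theta^l$. Those with $j\le J_1$ are taken from $\theta^1$, and those with $j>J_{L-1}$ from $\theta^L$. The intervals are independent, so $\theta\in\Theta$. Since the cuts are nondecreasing, telescoping gives

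$$\theta-\theta^l=\sum_{i<l}(\theta^i-\theta^{i+1})^{\le i}+\sum_{i=l}^{L-1}(\theta^{i+1}-\theta^i)^{>i}.$$

By (9), the $f$-component of each summand has modulus at most $2\varrho\,\mu_f(|s_l|)$ at $s_l$. Hence (8) shows that the cost of the path is again within $N^{O(1)}\varrho$ of $S(\theta)$.

These exponents do not depend on $c$. For $c$ large, the cheapest cost is within $\epsilon/4$ of $\min S$, and so within $\epsilon/2$ of $\underline Y(t)$.

*5) Running time.* The envelope is $N^{O(1)}$-Lipschitz, so it suffices to repeat steps 3 and 4 for $N^{O(1)}$ values of $t$. After squaring moduli, all comparisons and costs involve rationals with $(\ell N)^{O(1)}$ bits. The upper bound now follows from (10).

For the lower bound, a prediction with $\epsilon=1/(2D)$ decides the instances of Theorem 1, and these have $N\le D^3$ for large $D$. ∎

**Remark 2.** Taking $p=0$ and $q/\beta=1/s$ gives the step-response envelope of a strictly proper interval plant, which the test sets considered in [4] do not determine. Theorem 2 also shows that the NP-hardness in Theorem 1 cannot persist when $N$ is polynomial in $\ell$, unless every problem in NP has a quasi-polynomial algorithm.

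## V. Conclusion and Future Work

For interval plants in observer form, the worst-case prediction that initializes the design of [1] can be done in time $N^{O(\log N)}$, up to a polynomial in the input length. Under ETH only the constant in the exponent can be improved, even for Hurwitz families with a known delay. In particular, no method is then polynomial in the order, the delay and the inverse tolerance.

Both bounds are asymptotic, and their constants are large. They concern the prediction made before data are available, and they do not exclude cheap conservative tests. The lower bound applies to the full strict-feedback class of [1], which contains (1). We have not proved the upper bound for arbitrary uncertain entries below the diagonal, or for the online maximization in the control law of [1]. Those two extensions remain open.

## Appendix

### A. Proof of Lemma 1

Let $C_1$ be a large multiple of 4. We write $O^*(x)$ for a quantity bounded in modulus by $2^{ck}x$, where $c$ is independent of $C_1$.

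*Registers.* Let $P$ be a power of a prime in $(k,2k]$, with $k^22^k<P\le2k^32^k$. Regard the $v_i$ and $v_*$ as polynomials of degree less than $k$ over $\mathbb Z/P$, and put $v_0=0$. The instance is solvable if and only if it is solvable modulo $P$.

Let $y_l=1+l/(256k)$ for $0\le l\le k$. Call a polynomial of degree less than $k$ *integral* if its values at $y_0,\dots,y_{k-1}$ are integers. By Newton's formula, it then takes integer values on all of $(256k)^{-1}\mathbb Z$. The denominators of its coefficients divide $(k-1)!$, so it can be reduced modulo $P$. Every polynomial of degree less than $k$ over $\mathbb Z/P$ is the reduction of an integral polynomial whose $k$ defining values lie in $[0,P)$. We call the latter its *lift*.

By Lagrange's formula, the coefficients of any polynomial $f$ of degree less than $k$ are bounded by

$$\frac{(1536k)^{k-1}}{(k-1)!}\max_{l<k}|f(y_l)|\le2^{13k}\max_{l<k}|f(y_l)|.\tag{A.1}$$

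The polynomial $\Pi(y)=\binom{256k(y-1)}{k}$ vanishes at $y_0,\dots,y_{k-1}$ and equals 1 at $y_k$. Its coefficients are bounded by $2^{13k}$, and $1\le\Pi=O^*(1)$ on $[4,5]$.

*The box.* Let $u_0=0$, and let $u_{m+1}$ be the lift of $v_*(256^{m+1}y)$. For $1\le i\le m$, let $u_i$ have degree at most $k$. Its coefficient of $y^k$ ranges between 0 and that of $2^{-K}\Pi$, and its other coefficients range over $[-2^{14k}P,2^{14k}P]$. Then, uniquely,

$$u_i=f_i+2^{-K}\chi_i\Pi,\qquad\deg f_i<k,\quad\chi_i\in[0,1].$$

Define

$$F(z)=\sum_{i=0}^{m+1}16^{-Ki^2}z^{Ki}\,u_i(z/256^i).$$

The summands use disjoint monomials, so these polynomials form a box $\mathcal F$. For $j=Ki+\iota$ with $0\le\iota\le k$,

$$F_j=O^*(16^{-Ki^2-2i\iota})=O^*(16^{-j^2/K}).$$

Together with $16^{-j^2/K}z^j\le E(z)$, this proves 1).

Put

$$T_i(y)=\frac{F(256^iy)}{16^{Ki^2}y^{Ki}}=\sum_j\big(16^{-j^2}y^j\big)^K\,u_{i+j}(256^{-j}y).$$

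The $j$th weight is at most $8^{-K|j|}$ if $y\in[1,2]$ and $j\ne0$, and also if $y\in[4,5]$ and $j\ne0,1$. The value it multiplies is $O^*(256^{k|j|})$. Hence

$$T_i(y)=u_i(y)+O^*(2^{-3K}),\qquad y\in[1,2],\tag{A.2}$$

$$T_i(y)=m_1f_i(y)+m_2\chi_i+m_3f_{i+1}(y/256)+O^*(2^{-K}m_3),\qquad y\in[4,5],\tag{A.3}$$

where $m_1=1$, $m_2=2^{-K}\Pi(y)$ and $m_3=(y/16)^K\ge4^{-K}$. Both $m_2/m_1$ and $m_3/m_2$ are $O^*(2^{-K/2})$. These estimates need only that the $\chi_i$ and the coefficients of the $f_i$ are $O^*(1)$.

*Tests.* A test at $(i,y)$ with factor $\zeta^\circ$ and tolerance $\tau$ is the triple

$$z=256^iy,\qquad\zeta=\zeta^\circ16^{-Ki^2}y^{-Ki},\qquad\kappa=\Delta/\tau^2.$$

It satisfies $\zeta F(z)=\zeta^\circ T_i(y)$ and $\zeta E(z)=\zeta^\circ E(y)$. We use three kinds.

| Test | $i$ | $y$ | Factor | Tolerance |
|---|---|---|---|---|
| value | $1,\dots,m$ | $y_0,\dots,y_{k-1}$ | $1$ | $2^{-11K/4}$ |
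| bit | $1,\dots,m$ | $y_k$ | $2^K$ | $2^{-7K/4}$ |
| link | $0,\dots,m$ | $4+l/k$, $0\le l<k$ | defined next | $2^{-K/4}$ |

For a link test, let the integer $v$ represent $v_i(256^iy)\in\mathbb Z/P$. Choose $\psi_j\in[1/m_j,2/m_j)$ in the order $j=3,2,1$ so that, modulo 1,

$$\psi_3m_3\equiv-\frac1P,\qquad(\psi_3+\psi_2)m_2\equiv\frac vP,\qquad(\psi_3+\psi_2+\psi_1)m_1\equiv\frac1P.$$

Set $\zeta^\circ=\psi_1+\psi_2+\psi_3$. Then $1\le\zeta^\circ\le3/m_3\le3\cdot4^K$, and each $\zeta^\circ m_j$ is within $O^*(2^{-K/2})$ of its target modulo 1. Property 2) follows from the table and these bounds.

Call a configuration *exact* if all $f_i$ are integral and all $\chi_i\in\{0,1\}$. For an exact configuration, the three quantities multiplied by $m_1,m_2,m_3$ in (A.3) are integers of size $O^*(1)$. A link test then satisfies

$$\zeta^\circ T_i(y)\equiv\frac{f_i(y)+v\chi_i-f_{i+1}(y/256)}P+O^*(2^{-K/2})\pmod1.\tag{A.4}$$

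We will also use $8\langle\xi\rangle^2\le1-\cos2\pi\xi\le20\langle\xi\rangle^2$.

*Solvable instances.* Let $\chi$ be a solution, and let $f_i$ be the lift of $\sum_{j<i}\chi_jv_j(256^iy)$. By (A.1), the resulting $F$ lies in $\mathcal F$. By (A.2) and (A.4), every test has $\langle\zeta F(z)\rangle=O^*(2^{-K/4})\,\tau$. Thus $\Phi(F)=O^*(2^{-K/2})\Delta\le\Delta$ for $C_1$ large.

*The converse.* Suppose $\Phi(F)<8\Delta$. Then every test has $\langle\zeta F(z)\rangle<\tau$.

By the value tests, (A.2) and (A.1), each $f_i$ is coefficientwise within $O^*(2^{-11K/4})$ of an integral polynomial $f_i^*$. Since $f_i^*(y_k)$ is an integer, the bit test shows that $\chi_i$ is within $O^*(2^{-7K/4})$ of some $\chi_i^*\in\{0,1\}$.

Passing to this exact configuration changes each $u_i$ by $O^*(2^{-11K/4})$, and therefore changes each link value by $O^*(2^{-3K/4})$. So the fraction in (A.4), formed with $f_i^*$ and $\chi_i^*$, is within $O^*(2^{-K/4})$ of an integer. For $C_1$ large this is less than $1/P$, and the f's and χ's are integers, so the numerator vanishes modulo $P$.

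The differences of the $k$ link nodes are units modulo $P$. We obtain the polynomial identities

$$f_{i+1}^*(z/256^{i+1})\equiv f_i^*(z/256^i)+\chi_i^*v_i(z)\pmod P,\qquad0\le i\le m.$$

Their sum is $v_*\equiv\sum_i\chi_i^*v_i$, so the instance is solvable. ∎

### B. Proof of Lemma 2

In this proof the implied constants do not depend on $C_2$. Write $\mathcal E(\omega)=(1+\omega^2)^{n/2}$. For $\omega=e^u$,

$$\mathcal E(\omega)=(2\omega)^{n/2}\cosh^{n/2}u.$$

*Size of $\Psi_F$.* For $|u|\le n^{-1/4}$, the choice of $n$ gives

$$\cosh^{n/2}u\asymp e^{nu^2/4}\asymp E(e^{Wu}).\tag{B.1}$$

This range contains every $\ln\omega_l=O(k^2/W)$.

On this range, Lemma 1 bounds every monomial of $F(e^{Wu})$ by $2^{O(k)}\cosh^{n/2}u$. The bound extends to $u\le0$, where each monomial is at most its value at $u=0$. It extends to $u\ge n^{-1/4}$ because there

$$\tfrac n2\tanh u\ge n^{3/4}/4\ge W\deg F.$$

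Since $\Psi_F$ is even,

$$|\Psi_F(\omega)|\le\eta\,2^{O(k)}\mathcal E(\omega)\quad\text{for all real }\omega.\tag{B.2}$$

*The zeros.* Start from the monic even polynomial

$$\phi_0(\omega)=\operatorname{Re}(1+\mathrm i\omega)^n=\mathcal E(\omega)\cos(n\arctan\omega).$$

Its zeros are real, lie in $[-n,n]$, and are at least $\pi/n$ apart. Near 1 their spacing is $\asymp1/n$. At each zero, $|\phi_0'|=n\mathcal E/(1+\omega^2)\ge\mathcal E/(2n)$.

For each $l$, take two consecutive zeros such that the interval between them is within $n^{-2}$ of $\omega_l$. Replace them by $\omega_l$ and $\omega_l+\eta_l$, where $0\le\eta_l\le n^{-2}$, and make the mirror change on the negative axis. The $\omega_l$ are at least $1/(512kW)$ apart, which is much more than $1/n$, so the pairs are disjoint. Call the resulting polynomial $\phi$.

Replacing one pair multiplies the polynomial by $1+O(kW/n)=1+O(1/W)$ at every real point whose distance from the pair is at least $1/(2048kW)$. There are $2L=o(W)$ pairs, so at any point the product of the distant factors is $\asymp1$. At a retained zero, the factor of the single nearby pair, if there is one, is also $\asymp1$. Hence $|\phi'|\asymp|\phi_0'|$ at the retained zeros.

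Next put

$$H_l(\omega)=\frac{\phi(\omega)}{(\omega-\omega_l)(\omega-\omega_l-\eta_l)}.$$

On $[\omega_l,\omega_l+\eta_l]$, dividing $\phi_0$ by the two removed linear factors leaves a modulus $\asymp n^2\mathcal E$. Therefore $|H_l|\asymp n^2\mathcal E$ there.

*The slopes.* Let $H_l^0$ be the value of $H_l(\omega_l)$ when all the $\eta_{l'}$ are zero, and choose

$$\eta_l=\frac{\eta\,(2\omega_l)^{n/2}}{2\pi\zeta_l|H_l^0|}.$$

By (B.1) and property 2) of Lemma 1, the ratio $\eta_l/\eta$ lies between $2^{-O(k)}$ and $2^{O(k)}$. In particular, $\eta_l\le n^{-2}$ for $C_2$ large. The zeros of $\phi$ are then at least $\eta2^{-O(k)}$ apart, and $|\phi'|\ge\eta2^{-O(k)}\mathcal E$ at each of them. Together with (B.2), this proves 1) and 2).

Moving the other zeros by the amounts $\eta_{l'}$ changes $H_l(\omega_l)$ by a relative error $O(nL\max\eta_{l'})$. Since $\phi'(\omega_l)=-\eta_lH_l(\omega_l)$,

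$$\frac{\Psi_F(\omega_l)}{\phi'(\omega_l)}=\pm2\pi\zeta_lF(z_l)\big(1+O(2^{O(k)}\eta)\big).$$

Also $|\zeta_lF(z_l)|\le2^{O(k)}$, so a large $C_2$ gives 3).

The construction uses polynomially many arithmetic operations and evaluations of elementary functions. It divides only by numbers of modulus at least $2^{-k^{O(1)}}$. This gives the computability claim. ∎

### C. Proof of Lemma 3

Write $O_k(x)$ for a quantity bounded by $2^{O(k)}x$, with constants independent of $C_3$. Let $a^\circ$ denote the unrounded polynomial. Its derivative at $\mathrm i\nu_j$ is $-\mathrm i\phi'(\nu_j)$, so (4) gives

$$\frac{a_F}{a^\circ}=1-\sum_j\frac{c_j}{s-\mathrm i\nu_j},\qquad c_j=\frac{-\varkappa+\mathrm i\xi_j}D+O(D^{-2}).$$

The last term accounts for rounding. Indeed, rounding changes each residue here and in (5) by at most $n^{n+1}2^{-n^2}2^{O(k)}$, which is less than $D^{-2}$ for large $k$.

Take disjoint discs of radius $2^{-O(k)}$ about the points $\mathrm i\nu_j$, with radius one third of the separation in Lemma 2. In the $j$th disc,

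$$(s-\mathrm i\nu_j)\frac{a_F}{a^\circ}=(s-\mathrm i\nu_j)(1-S_j(s))-c_j,\qquad S_j(s)=\sum_{i\ne j}\frac{c_i}{s-\mathrm i\nu_i},\tag{C.1}$$

and both $S_j$ and $S_j'$ are $O_k(1/D)$. For $C_3$ large, Rouché's theorem gives exactly one zero of $a_F$ in each disc. By (C.1) it is

$$\lambda_j=\mathrm i\nu_j+\frac{-\varkappa+\mathrm i\xi_j}D+O_k(D^{-2}).\tag{C.2}$$

These are all the zeros. For $\varkappa=1$ they have negative real part. For $\varkappa=0$ the polynomial is real and even, so uniqueness in each disc puts them on the imaginary axis.

The derivative of (C.1) at $\lambda_j$ is $1+O_k(1/D)$. Multiplying (5) by $s-\mathrm i\nu_j$ and evaluating at $\lambda_j$ shows that, in both cases, the residue of $\hat Y$ there is $\rho_j+O_k(1/D)$. It is nonzero for $C_3$ large.

In case (E) there is one more pole, at $-1$. Its residue is minus the sum of the others, because the relative degree is at least two. In both cases the moduli of the residues add up to $O(L)$, and $L=o(n)$. Hence $|Y|+|\dot Y|\le n^2$.

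Finally, evaluate the residue expansion at $t=D$ using (C.2). Since $\Psi_F/\phi'$ is odd, the pair $\pm\omega_l$ contributes $-\kappa_l\cos\xi_j+O_k(1/D)$, where $\nu_j=\omega_l$. The other zeros contribute at most $\Delta/4+O_k(1/D)$ in total. The pole at $-1$ contributes $O(Le^{-D})$. Property 3) of Lemma 2 now gives (6) for $C_3$ large. ∎

### D. Proof of Lemma 4

Put $\sigma=\alpha+1$, $H=4\tilde n(R+\sigma)$ and

$$\Omega=\{\operatorname{Re}s\ge\sigma\}\cup\{|s|\ge H\}.$$

*Size of the two terms.* Let $T$ be either term of (2), with poles $\lambda_j$. Assumption 1 gives $|T|\le1$ for $\operatorname{Re}s\ge\sigma$. Let $\lambda_j^*$ be the reflection of $\lambda_j$ in the line $\operatorname{Re}s=\sigma$. The maximum principle gives

$$|T(s)|\le\prod_j\frac{|s-\lambda_j^*|}{|s-\lambda_j|}\qquad\text{for }\operatorname{Re}s\le\sigma.$$

For $|s|\ge H$, each factor is at most $1+1/\tilde n$. Hence $|T|\le3$ on $\Omega$.

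*Denominators.* Let $f,\tilde f$ be two admissible values of $a$, or two of $\beta$. Outside the set $\{\operatorname{Re}s\le\alpha,\ |s|\le R\}$, the quotient $\tilde f/f$ omits $(-\infty,0]$. Otherwise a convex combination of $f$ and $\tilde f$, which is admissible, would vanish there.

Thus $\psi=\sqrt{\tilde f/f}$ has positive real part, and $\psi(\infty)=1$. The Schwarz–Pick lemma on $|s|>R$ gives $|\psi|\le3$ for $|s|\ge2R$. On the half-plane $\operatorname{Re}s>\alpha$ it gives $|\psi'|\le|\psi|/(\operatorname{Re}s-\alpha)$. Integrating from $s$ to $s+2R$, we find $|\psi|\le3(1+2R)$ throughout $\Omega$.

Apply this bound to two admissible polynomials that differ by $w_js^j$. For every admissible $f$ we get

$$\mu_f(|s|)\le18(1+2R)^2|f(s)|,\qquad s\in\Omega.\tag{D.1}$$

*Sensitivity.* Change one polynomial at a time. Replacing a denominator $f$ by $\tilde f$ changes a term $T$ by $|\tilde T||f-\tilde f|/|f|$ in modulus, and (D.1) applies.

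For a numerator $f$, write $T=fS$. Comparing two admissible numerators that differ by $w_js^j$ gives $\mu_f(|s|)|S(s)|\le6$. This proves (8) at every point of $\Omega$.

*Quadrature.* Let $\Gamma$ run straight from $2\sigma$ to $3\sigma+\mathrm i\sigma$, then vertically to $3\sigma+2\mathrm iH$. From there let it follow the spiral $(3\sigma+2\mathrm iH)e^{(1+\mathrm i)v}$, $v\ge0$, until it meets the negative real axis.

Along $\Gamma$ the modulus increases, $|d\log s|\le4\,d\ln|s|$, and $\operatorname{Re}s\le3\sigma$. The curve has length $O(H)$ and stays at distance at least one from the complement of $\Omega$. With its mirror image it surrounds all poles, so

$$Y_\theta(t)=\frac1\pi\operatorname{Im}\int_\Gamma e^{st}\hat Y_\theta(s)\,ds.$$

For $t\in[0,1]$, the integrand is $N^{O(1)}$ within distance one of $\Gamma$. Cauchy's estimate bounds its derivative in $s$ within distance $1/2$. Differentiating under the integral gives the bound on $\dot Y_\theta$.

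A Riemann sum over $N^{O(1)}$ arcs of equal length has error at most $\epsilon/8$. Its nodes satisfy 1) with constant 4, and the logarithms of their moduli are $N^{-O(1)}$ apart. Rounding nodes and weights to $O(\log N)$ bits gives 1) and (7), with all nodes in $\Omega$. ∎

### E. Proof of Lemma 5

Write $\mu=\mu_f$, $x=|s_l|$, $j^\pm=j_l^\pm$ and $\Lambda=\ln(1/\tau)$. Choose $j_*\in[j^-,j^+]$ with $w_{j_*}x^{j_*}=\mu(x)$. If $j>j^+$ and $|s|\le x$, then

$$\frac{w_j|s|^j}{\mu(|s|)}\le\frac{w_j|s|^j}{w_{j_*}|s|^{j_*}}\le\frac{w_jx^j}{\mu(x)}<\tau.\tag{E.1}$$

The same holds if $j<j^-$ and $|s|\ge x$. Hence $j_l^-$, $j_l^+$ and $J_l$ are nondecreasing in $l$.

Consider the first block, with rows $s=s_i$ for $i\le l$ and columns $j>J_l$. By (E.1), the columns $j>j^+$ may be replaced by zero. Put $w=(j^+-j^-)/2$. The definition of $j^-$ gives

$$\mu(|s|)\ge\tau\mu(x)(|s|/x)^{j^-}.\tag{E.2}$$

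So the remaining entries have modulus at most $\tau^{-1}(|s|/x)^w$, and the rows with $w\ln(x/|s|)\ge2\Lambda$ may also be replaced by zero.

In the submatrix that is left,

$$\frac{w_js^j}{\mu(|s|)}=\frac{w_js_l^j}{\mu(x)}\cdot\frac{\mu(x)(s/s_l)^{j^-}}{\mu(|s|)}\cdot\exp\big((j-j^-)\log(s/s_l)\big).$$

The first factor depends only on the column and has modulus at most one. The second depends only on the row and, by (E.2), has modulus at most $1/\tau$. By property 1) of Lemma 4, the argument of the exponential has modulus at most $20\Lambda$.

A Taylor polynomial with $O(\Lambda)$ terms therefore approximates the exponential to within $\tau^2$. Each term is a function of $j$ times a function of $s$. This gives rank $O(\Lambda)$ with entrywise error at most $\tau$.

For the second block, repeat the argument with $j^+$ in place of $j^-$ and with $|s|\ge x$. ∎

## References

[1] Z. Zhao, J. Wang, and W. Lan, "Data-driven safe output regulation of strict-feedback linear systems with input delay," arXiv:2601.14089, 2026.

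[2] V. L. Kharitonov, "Asymptotic stability of an equilibrium position of a family of systems of linear differential equations," *Differentsial'nye Uravneniya*, vol. 14, 1978.

[3] B. R. Barmish, *New Tools for Robustness of Linear Systems*. Macmillan, 1994.

[4] A. C. Bartlett, A. Tesi, and A. Vicino, "Vertices and segments of interval plants are not sufficient for step response analyses," *Systems & Control Letters*, vol. 19, 1992.

[5] M. Althoff, B. H. Krogh, and O. Stursberg, "Analyzing reachability of linear dynamic systems with parametric uncertainties," in *Modeling, Design, and Simulation of Systems with Uncertainties*. Springer, 2011.

[6] O. Kosheleva, V. Kreinovich, G. Mayer, and H. T. Nguyen, "Computing the cube of an interval matrix is NP-hard," in *Proc. ACM Symposium on Applied Computing*, 2005.

[7] A. Goldsztejn and A. Neumaier, "On the exponentiation of interval matrices," *Reliable Computing*, vol. 20, 2014.

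[8] P. C. Bell, J.-C. Delvenne, R. M. Jungers, and V. D. Blondel, "The continuous Skolem–Pisot problem," *Theoretical Computer Science*, vol. 411, 2010.

[9] V. Chonev, J. Ouaknine, and J. Worrell, "On the Skolem problem for continuous linear dynamical systems," in *Proc. ICALP*, 2016.

[10] D. A. Plaisted, "New NP-hard and NP-complete polynomial and integer divisibility problems," *Theoretical Computer Science*, vol. 31, 1984.

[11] O. H. Ibarra and C. E. Kim, "Fast approximation algorithms for the knapsack and sum of subset problems," *Journal of the ACM*, vol. 22, 1975.

[12] V. Rokhlin, "A fast algorithm for the discrete Laplace transformation," *Journal of Complexity*, vol. 4, 1988.

[13] R. Imbach and G. Moroz, "Fast evaluation and root finding for polynomials with floating-point coefficients," in *Proc. ISSAC*, 2023.

[14] R. Impagliazzo, R. Paturi, and F. Zane, "Which problems have strongly exponential complexity?" *Journal of Computer and System Sciences*, vol. 63, 2001.

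[15] S. Aaronson, R. Impagliazzo, and D. Moshkovitz, "AM with multiple Merlins," in *Proc. IEEE Conference on Computational Complexity*, 2014.

[16] T. H. Cormen, C. E. Leiserson, R. L. Rivest, and C. Stein, *Introduction to Algorithms*, 3rd ed. MIT Press, 2009.
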